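# Fluctuations and Sharp Convergence Rates for the Capacity of Random Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing the rows of an $n\times m$ array of i.i.d. copies of a nonnegative random variable $V$, with $m=\lceil\gamma n\rceil$, gives a random channel. Sutter, Sutter and Lygeros identified the limit $c$ of its capacity and asked how fast the variance decays. Suppose that $V$ has finite moments of all orders and satisfies a nondegeneracy condition, which excludes only certain laws on at most two points. We prove that the capacity exceeds $c$ by a term of order $\sqrt{\ln n/n}$ and has variance of order $(n\ln n)^{-3/2}$, with exact constants, and that it is asymptotically normal. If $V$ also has an exponential moment, we determine both large deviation exponents to leading order in the deviation $t$. The upper tail has speed $m$ and an exponent linear in $t$. The lower tail has speed $nm$ and an exponent quadratic in $t$. Without an exponential moment, convergence is never exponentially fast.

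## 1. Introduction

A discrete memoryless channel (DMC) with $n$ inputs and $m$ outputs is a stochastic $n\times m$ matrix $W$. The largest rate at which it permits reliable communication is its capacity
$$C(W)=\max_{p\in\Delta_n} I(p,W)=\min_{q\in\Delta_m}\max_{x\in[n]}D(W_x\|q).\tag{1}$$
For most matrices this number can only be found numerically. Sutter, Sutter and Lygeros [1] showed that it becomes explicit for large random matrices. Let $m=\lceil\gamma n\rceil$, and obtain $W$ by normalizing the rows of an array of i.i.d. copies of $V\ge0$, scaled so that $\mathbb E V=1$. If $\mathbb E(V\ln V)^2<\infty$, the capacity $C_n$ converges to $c=\mathbb E[V\ln V]$. Under Bernstein-type conditions they also state a bound of the form $\exp(-\Omega(nt^2))$ for the probability of a small deviation $t$. They leave the decay of the variance as an open question.

In this paper we determine how far these results can be improved. The answer depends on two further parameters,
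$$v=\operatorname{Var}V,\qquad \sigma^2=\operatorname{Var}[V\ln V-(1+c)V].$$
If all moments of $V$ are finite and $\sigma>0$, Theorem 2.2 gives a central limit theorem together with
$$C_n-c\sim\sigma\sqrt{\frac{\ln n}{m}}\quad\text{almost surely},\qquad \operatorname{Var}C_n\sim\frac{6\sigma^3}{v\,(m\ln n)^{3/2}}.$$
In particular, the rate $n^{-1/2}$ is not attainable. If moreover $V$ has an exponential moment, Theorem 4.2 shows that
$$\ln\mathbb P[C_n\ge c+t]\sim-\frac{v}{\sigma^2}\,mt,\qquad \ln\mathbb P[C_n\le c-t]\sim-\frac{nm\,t^2}{2\sigma^2},$$
where first $n\to\infty$ and then $t\downarrow0$. The quadratic exponent of [1] can therefore be improved to a linear one, and no further.

Besides [1], the closest earlier work is that of Ambrosimov and Timashev [2]. For a random $n\times n$ transition matrix they obtained the almost sure limit $1-\gamma_{\mathrm E}$, where $\gamma_{\mathrm E}$ is Euler's constant. This is the value of $c$ for exponential $V$. Central limit theorems are known for the mutual information of multi-antenna channels [3], where the object of study is a log-determinant. We know of no earlier determination of the bias, variance, limit law or deviation exponents in the present model.

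Our proofs borrow Gaussian coupling [4], concentration for random permutations [5], the restricted strong convexity argument of high-dimensional statistics [6], and a soft-covering estimate from channel resolvability [7].

*Notation.—* Logarithms are natural, $[n]=\{1,\dots,n\}$, $\Delta_n$ is the probability simplex, and $u_+=u\vee0$. We write $W_x$ for a row of $W$, $I$ for mutual information and $D$ for relative entropy. For $f\in\mathbb R^m$ let $\langle f\rangle=\frac1m\sum_yf_y$. Functions and products of vectors are taken entrywise.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. As is customary in random matrix theory, $X\prec a_n$ or $X=O_\prec(a_n)$ means that for every $\varepsilon>0$ we have $|X|\le n^\varepsilon a_n$ w.o.p. Such bounds are uniform in the indices $x\in[n]$ and $y\in[m]$, so they also hold for maxima over these indices. Constants may depend on $\gamma$ and on the law of $V$. Results of [1] are numbered as in its arXiv version.

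*Structure.—* Section 2 treats the bias, variance and limit law. Section 3 compares the bias with published simulations. Section 4 treats exponential convergence. The appendices contain standard tools and the proofs of the tail bounds.

## 2. Bias, Variance and Limit Law

Fix $\gamma>0$ and let $m=\lceil\gamma n\rceil$. Let $(V_{x,y})$ be i.i.d. copies of $V\ge0$ with $\mathbb EV=1$; rescaling $V$ does not change the channel. Put
$$V_x=(V_{x,y})_{y\in[m]},\qquad \bar V_x=\langle V_x\rangle,\qquad W_{x,y}=\frac{V_{x,y}}{m\bar V_x},\qquad C_n=C(W).$$
If $\bar V_x=0$, we take $W_x$ to be uniform. Define
$$\varphi(u)=u\ln u-u+1,\qquad\psi(u)=\varphi(u)-cu.$$
Then $\mathbb E\varphi(V)=c$, $\mathbb E\psi(V)=0$ and $\mathbb E\psi(V)^2=\sigma^2$.

**Assumption 2.1.** All moments of $V$ are finite, and $\sigma>0$.

The function $\psi$ is strictly convex, so $\sigma>0$ whenever the support of $V$ has at least three points. Note also that $\sigma>0$ implies $v>0$.

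For a standard normal $G$, let $M_j(z)=\mathbb E[(G-z)^j\mathbf 1\{G>z\}]$. Define $z_n$ and $b_n$ by
$$nM_1(z_n)=\frac{v\sqrt m}{\sigma},\qquad b_n=c+\frac{\sigma}{\sqrt m}\left(z_n+\frac{M_2(z_n)}{2M_1(z_n)}\right).\tag{2}$$

**Theorem 2.2** (Fluctuations of the capacity). *Under Assumption 2.1, as $n\to\infty$:*

1. *$\sqrt{m/\ln n}\,(C_n-c)\to\sigma$ almost surely and in $L^2$.*
2. *$\mathbb EC_n=b_n+O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*
3. *$(m\ln n)^{3/2}\operatorname{Var}C_n\to6\sigma^3/v$.*
4. *$(m\ln n)^{3/4}(C_n-b_n)$ converges in distribution to $\mathcal N(0,6\sigma^3/v)$.*

*Proof.* See Section 2 A. ∎

**Remark 2.3** (The logarithm cannot be removed). Take $m=n$ and $V$ uniform on $[\frac12,\frac32]$. As stated, [1, Theorem 5.2] gives $\mathbb P[|C_n-c|\ge t]\le5e^{-knt^2}$ for $t\le1$ and some $k>0$. At $t=\frac\sigma2\sqrt{\ln n/n}$ this bound tends to zero, whereas by Theorem 2.2 the probability tends to one. The proof in [1] applies an estimate for a fixed row to the maximizing row. The omitted union bound costs only a polynomial factor, so it does not affect the exponent at fixed $t$.

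**Example 2.4** (Exponential distribution). For exponential $V$ the rows of $W$ are uniform on $\Delta_m$. Here $c=1-\gamma_{\mathrm E}$, $v=1$ and $\sigma^2=\pi^2/3-3$. Hence
$$\operatorname{Var}C_n\sim6\left(\frac{\pi^2/3-3}{m\ln n}\right)^{3/2}.$$

**Example 2.5** (Lognormal distribution). If $\ln V$ is normal with variance $s^2>0$, the theorem applies with $c=s^2/2$, $v=e^{s^2}-1$ and $\sigma^2=e^{s^2}(s^4-s^2+1)-1$.

The idea of the proof is as follows. The divergences $d_x$ of the rows from the uniform distribution are nearly Gaussian, with mean $c$ and variance $\sigma^2/m$. An input $p$ gains by favouring rows with large $d_x$, but it loses about $\frac v2\|p\|_2^2$ because its output is no longer uniform. Balancing these effects is a quadratic program whose value fluctuates on a scale close to $n^{-3/4}$. The main work is to show that this program gives the capacity up to $O_\prec(n^{-1})$.

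### A. Proof of Theorem 2.2

We use the standard identity
$$I(p,W)=\sum_xp_xD(W_x\|q)-D(pW\|q)\tag{3}$$
and the elementary bounds
$$0\le\varphi(1+u)\le u^2,\qquad|\varphi(1+u)-u^2/2|\le|u|^3\qquad(u\ge-1).\tag{4}$$
Let $\xi_x=mW_x-1$, so that $\langle\xi_x\rangle=0$, and let $d_x=\langle\varphi(1+\xi_x)\rangle$. Taking $q$ uniform in (3) gives
$$I(p,W)=\sum_xp_xd_x-\Big\langle\varphi\Big(1+\sum_xp_x\xi_x\Big)\Big\rangle.\tag{5}$$
When $\bar V_x>0$, a direct calculation gives
$$d_x=c+\frac{\langle\psi(V_x)\rangle-\varphi(\bar V_x)}{\bar V_x}.\tag{6}$$
Set $a=\sigma/\sqrt m$, $\rho=v/a$ and $B=1+\max_{x,y}|\xi_{x,y}|$.

**Lemma 2.6.** *We have $B\prec1$, $\bar V_x-1\prec n^{-1/2}$ and $\langle\xi_x^2\rangle-v\prec n^{-1/2}$. For each $n$, the channel can be coupled with a vector $G=(G_1,\dots,G_n)$ of independent standard normals so that*
$$d_x=c+aG_x+O_\prec(n^{-1}).$$

*Proof.* Markov's inequality gives $V_{x,y}\prec1$. Together with Rosenthal's inequality (Lemma A.1), it gives $\langle g(V_x)\rangle-\mathbb Eg(V)\prec n^{-1/2}$ for $g(u)=u$, $u^2$ and $\psi(u)$. The first three claims follow. By (4) and (6), we also get $d_x=c+\langle\psi(V_x)\rangle+O_\prec(n^{-1})$.

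Apply Lemma A.2 to the variables $\psi(V_{x,y})$, independently in each row. Choose $r=r_n\to\infty$ so slowly that $K_r\mathbb E|\psi(V)|^r\le n$. Then
$$\mathbb P\big[\,m\,|\langle\psi(V_x)\rangle-aG_x|>n^\varepsilon\big]\le nm\,n^{-\varepsilon r_n},$$
which proves the last claim. ∎

For $f\in\mathbb R^n$ consider the quadratic program and its Lagrange dual,
$$Q(f)=\max_{p\in\Delta_n}\Big\{f^\top p-\frac v2\|p\|_2^2\Big\}=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{2v}\sum_x(f_x-\tau)_+^2\Big\}.$$
This is Euclidean projection onto the simplex. The minimizer $\tau(f)$ is the unique solution of $\sum_x(f_x-\tau)_+=v$, and the maximizer is $p_x=(f_x-\tau(f))_+/v$. Both $Q$ and $\tau$ are nondecreasing in $f$ and commute with adding a constant to all coordinates. Hence both are $1$-Lipschitz for $\|\cdot\|_\infty$.

Let $N(z)=\#\{x:G_x>z\}$ and
$$S_n=\frac{a^2}{2v}\sum_x\big[(G_x-z_n)_+^2-M_2(z_n)\big].$$

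**Lemma 2.7.** *We have $z_n^2\sim\ln n$, and $nM_j(z_n)\sim j!\,\rho z_n^{1-j}$ for each integer $j\ge0$. Moreover,*
$$N(z_n-1/z_n)\prec n^{1/2},\qquad\tau(d)=c+az_n+O_\prec(n^{-3/4}),\qquad Q(d)=b_n+S_n+O_\prec(n^{-1}).$$

*Proof.* As $z\to\infty$,
$$M_j(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z^{j+1}}\int_0^\infty u^je^{-u-u^2/(2z^2)}\,du\sim\frac{j!\,e^{-z^2/2}}{\sqrt{2\pi}\,z^{j+1}}.$$
Since $M_1(z_n)=\rho/n$ is of order $n^{-1/2}$, the first two claims follow. We also obtain $\mathbb EN(z_n\pm1/z_n)\sim e^{\mp1}\rho z_n$. By the Chernoff bound for binomial variables, w.o.p.
$$N(z_n+1/z_n)\ge\rho,\qquad N(z_n-1/z_n)\le3\rho z_n.$$

Let $H(z)=\rho z+\frac12\sum_x(G_x-z)_+^2$, with minimizer $\hat z$. Then $\tau(aG)=a\hat z$ and $Q(aG)=a^2H(\hat z)/v$. By (2), $H'(z_n)$ is a sum of independent centred variables. Lemma A.1 and the asymptotics of $nM_j(z_n)$ give $H'(z_n)\prec n^{1/4}$.

W.o.p., $H'$ has slope $N(z)\ge\rho$ on $(-\infty,z_n+1/z_n]$, and $|H'(z_n)|/\rho<1/z_n$. On this event, convexity gives
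$$|\hat z-z_n|\le\frac{|H'(z_n)|}{\rho}\prec n^{-1/4},\qquad0\le H(z_n)-H(\hat z)\le\frac{H'(z_n)^2}{\rho}\prec1.$$
Finally, $c+a^2H(z_n)/v=b_n+S_n$. The claims for $\tau(d)$ and $Q(d)$ follow from Lemma 2.6 and the Lipschitz property. ∎

We now use the solution of the quadratic program as a channel input. Put
$$\hat\tau=\tau(d),\qquad\hat p_x=\frac{(d_x-\hat\tau)_+}{v},\qquad s=\sum_x\hat p_x\xi_x,\qquad\hat q=\hat pW=\frac{1+s}m.$$
The preceding lemmas give
$$\|\hat p\|_2^2\le\|\hat p\|_\infty\prec n^{-1/2}.\tag{7}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by the multisets of entries of the individual rows of $W$. Then $B$, $d$ and $\hat p$ are $\mathcal F$-measurable. Given $\mathcal F$, the rows are arranged by independent uniform permutations. In particular, for fixed $y$ the variables $\xi_{x,y}$ are conditionally independent, with $\mathbb E[\xi_{x,y}^j\mid\mathcal F]=\langle\xi_x^j\rangle$. Hoeffding's inequality gives
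$$\mathbb P[\,|s_y|>u\mid\mathcal F]\le2\exp\Big(-\frac{u^2}{2B^2\|\hat p\|_2^2}\Big),\qquad\text{so that}\quad\|s\|_\infty\prec n^{-1/4}.\tag{8}$$

**Lemma 2.8.** *$I(\hat p,W)=Q(d)+O_\prec(n^{-1})$.*

*Proof.* By (5), we must show that $\langle\varphi(1+s)\rangle=\frac v2\|\hat p\|_2^2+O_\prec(n^{-1})$.

Fix $\varepsilon\in(0,\frac18)$ and let $\ell=n^{-1/4+\varepsilon}$. Let $\chi(u)=\varphi(1+u')$, where $u'$ is the point of $[-\ell,\ell]$ nearest to $u$. For large $n$, $\chi$ is $2\ell$-Lipschitz. By (8), $F=\langle\chi(s)\rangle$ equals $\langle\varphi(1+s)\rangle$ w.o.p. We work on the $\mathcal F$-measurable event $B^2\|\hat p\|_2^2\le n^{-1/2+\varepsilon}$, which also holds w.o.p.

Swapping two entries of row $x$ changes $F$ by at most $\beta_x=8\ell B\hat p_x/m$. Since $m\sum_x\beta_x^2=O(n^{-2+3\varepsilon})$, Lemma A.4 gives $|F-\mathbb E[F\mid\mathcal F]|\le n^{-1+2\varepsilon}$ w.o.p.

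For $|u|\le\ell$ we have $\chi(u)=u^2/2-u^3/6+O(\ell^4)$. Moreover, $|s_y|\le m$ always, and $\mathbb P[|s_y|>\ell\mid\mathcal F]\le2e^{-n^\varepsilon/2}$. Therefore
$$\mathbb E[F\mid\mathcal F]=\frac12\sum_x\hat p_x^2\langle\xi_x^2\rangle-\frac16\sum_x\hat p_x^3\langle\xi_x^3\rangle+O(n^{-1+4\varepsilon}).$$
By Lemma 2.6 and (7), the first term is $\frac v2\|\hat p\|_2^2+O_\prec(n^{-1})$ and the second is $O_\prec(n^{-1})$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

The next lemma says that $\hat p$ nearly satisfies the optimality conditions of (1).

**Lemma 2.9.** *There is a random number $\nu$, not depending on $x$, such that w.o.p.*
$$D(W_x\|\hat q)=\nu-(\hat\tau-d_x)_++e_x\quad\text{for all }x,\qquad\text{where }\ \eta:=\max_x|e_x|\prec n^{-3/4}.$$

*Proof.* By (8), $\hat q$ has full support w.o.p., and then
$$D(W_x\|\hat q)=d_x-\langle\ln(1+s)\rangle-\langle\xi_x\ln(1+s)\rangle.$$
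Fix $x$, and put $s'=s-\hat p_x\xi_x$ and $f=s'-(s')^2/2$. By (7) and (8), $\|f\|_\infty\prec n^{-1/4}$ and, entrywise,
$$\ln(1+s)=f+\hat p_x\xi_x+O_\prec(n^{-3/4}).$$
Condition on $\mathcal F$ and on all rows other than $x$. Then $f$ is fixed and $\langle\xi_xf\rangle$ has mean zero. A swap in row $x$ changes it by at most $4B\|f\|_\infty/m$, so Lemma A.4 gives $\langle\xi_xf\rangle\prec n^{-3/4}$. Thus
$$\langle\xi_x\ln(1+s)\rangle=v\hat p_x+O_\prec(n^{-3/4}).$$
Since $d_x-v\hat p_x=\hat\tau-(\hat\tau-d_x)_+$, we may take $\nu=\hat\tau-\langle\ln(1+s)\rangle$. ∎

Inserting $\hat q$ into (1) would determine $C_n$ only up to $O_\prec(n^{-3/4})$, which is too coarse to reveal the fluctuations. The following curvature bound supplies the missing precision.

**Lemma 2.10.** *There are a constant $\kappa>0$ and a random variable $\zeta\prec n^{-1/2}$ such that, for all $p,p'\in\Delta_n$,*
$$D(pW\|p'W)\ge\frac{\kappa^2}4\|p-p'\|_2^2-2\zeta^2.$$

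*Proof.* For $h\in\mathbb R^n$ let $X_y(h)=\sum_xh_x(V_{x,y}-1)$. Its second moment is $v\|h\|_2^2$, and its fourth moment is at most $3\,\mathbb E(V-1)^4\,\|h\|_2^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives
$$\mathbb E|X_y(h)|\ge\kappa\|h\|_2,\qquad\kappa=v^{3/2}\big(3\,\mathbb E(V-1)^4\big)^{-1/2}.\tag{9}$$
Let
$$\zeta'=\sup_{\|h\|_1\le1}\big|\langle|X(h)|\rangle-\mathbb E|X_1(h)|\big|.$$
Lemmas A.3 and A.1 give $\|\zeta'\|_{L^r}=O(n^{1/r}m^{-1/2})$ for every $r\ge2$. Hence $\zeta:=\zeta'+\max_x|\bar V_x-1|\prec n^{-1/2}$.

Now take $h=p-p'$, so that $\sum_xh_x=0$ and $\|h\|_1\le2$. Since $\langle|mW_x-V_x|\rangle=|1-\bar V_x|$,
$$\|hW\|_1\ge\langle|X(h)|\rangle-2\max_x|\bar V_x-1|\ge\kappa\|h\|_2-2\zeta.$$
Pinsker's inequality then gives $\kappa^2\|h\|_2^2\le2\|hW\|_1^2+8\zeta^2\le4D(pW\|p'W)+8\zeta^2$. ∎

**Proposition 2.11.** *$C_n=b_n+S_n+O_\prec(n^{-1})$.*

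*Proof.* Let $\mathcal S=\{x:d_x\ge\hat\tau-\eta\}$. By Lemmas 2.6, 2.7 and 2.9, every $x\in\mathcal S$ satisfies $G_x\ge z_n-O_\prec(n^{-1/4})$. Hence w.o.p. $|\mathcal S|\le N(z_n-1/z_n)$, and so $|\mathcal S|\prec n^{1/2}$.

Let $p$ achieve capacity and put $h=p-\hat p$. By (3) and Lemma 2.9,
$$C_n-I(\hat p,W)=\sum_xh_x\big(e_x-(\hat\tau-d_x)_+\big)-D(pW\|\hat q).$$
If $d_x<\hat\tau$, then $\hat p_x=0$ and therefore $h_x\ge0$. It follows that every summand is at most $\eta|h_x|$, and that the summands with $x\notin\mathcal S$ are nonpositive. Lemma 2.10 now gives
$$0\le C_n-I(\hat p,W)\le\eta\sqrt{|\mathcal S|}\,\|h\|_2-\frac{\kappa^2}4\|h\|_2^2+2\zeta^2\le\frac{\eta^2|\mathcal S|}{\kappa^2}+2\zeta^2\prec n^{-1}.$$
Lemmas 2.7 and 2.8 finish the proof. ∎

*Proof of Theorem 2.2.* The variable $S_n$ is a sum of i.i.d. centred terms. By Lemma 2.7,
$$\operatorname{Var}S_n=\frac{a^4n}{4v^2}\big(M_4(z_n)-M_2(z_n)^2\big)\sim\frac{6a^4\rho}{v^2z_n^3}\sim\frac{6\sigma^3}{v(m\ln n)^{3/2}}.$$
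Lyapunov's condition holds because $nM_8(z_n)/(nM_4(z_n))^2=O(1/(\rho z_n))\to0$. Thus $S_n$ is asymptotically normal. Lemma A.1 also gives $\|S_n\|_{L^r}=O(n^{-3/4})$ for every $r$.

Let $R_n=C_n-b_n-S_n$. Since $0\le C_n\le\ln n$, we have $\|R_n\|_{L^4}=O(\ln n)$. Proposition 2.11 and the Cauchy–Schwarz inequality therefore give $\|R_n\|_{L^2}=O(n^{-1+\varepsilon})$. This proves statements 2, 3 and 4.

Finally, $b_n-c\sim\sigma\sqrt{\ln n/m}$ by Lemma 2.7, while $\|C_n-b_n\|_{L^2}=O(n^{-3/4})$ and $C_n-b_n\prec n^{-3/4}$. The last bound concerns only the law of $C_n$, so the Borel–Cantelli lemma applies on the original probability space. This proves statement 1. ∎

**Remark 2.12** (The bounds used in [1]). The proof in [1] places $C_n$ between the mutual information of the uniform input and $\max_xd_x$. By (5) and Lemma 2.6, the former is at most $c+O_\prec(n^{-1})$. The latter is $c+(\sigma+o(1))\sqrt{2\ln n/m}$ in probability. So the lower bound misses the second-order term, and the upper bound overestimates it by a factor $\sqrt2$.

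## 3. Comparison with Simulation Results

The ratio $z_n^2/\ln n$ approaches one slowly, so at moderate sizes one should use (2) itself. The table compares $b_n$ with the capacities plotted in [1, Figure 1] for exponential $V$ and $m=n$. All values are in bits.

| $n$ | limit $c$ | $b_n$ | simulated in [1] |
|---|---|---|---|
| 100 | 0.610 | 0.693 | 0.663–0.698 |
| 500 | 0.610 | 0.660 | 0.653–0.667 |
| 1000 | 0.610 | 0.649 | about 0.648 |

The correction accounts for the gap between the simulated values and their limit in that figure.

## 4. Exponential Convergence

We now turn to deviations of a fixed size $t$.

**Assumption 4.1.** $\mathbb Ee^{\theta V}<\infty$ for some $\theta>0$, and $\sigma>0$.

For i.i.d. entries, [1, Assumption 5.1] requires an exponential moment of $V\ln V$. That excludes Example 2.4, which Assumption 4.1 covers.

**Theorem 4.2** (Deviation exponents). *Under Assumption 4.1, for every $\varepsilon>0$ there is $t_0>0$ such that, for each fixed $t\in(0,t_0)$ and all sufficiently large $n$,*
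$$\exp\Big(-(1+\varepsilon)\frac{v\,mt}{\sigma^2}\Big)\le\mathbb P[C_n\ge c+t]\le\exp\Big(-(1-\varepsilon)\frac{v\,mt}{\sigma^2}\Big),\tag{10}$$
$$\exp\Big(-(1+\varepsilon)\frac{nm\,t^2}{2\sigma^2}\Big)\le\mathbb P[C_n\le c-t]\le\exp\Big(-(1-\varepsilon)\frac{nm\,t^2}{2\sigma^2}\Big).\tag{11}$$

*Proof.* The lower bounds are proved in Section 4 A and the upper bounds in Appendix B. ∎

Neither part of Assumption 4.1 can be dropped. If $\sigma=0$, then (1) and (6) give $C_n\le c$ almost surely, so there is no upper tail. The next result treats the moment condition and applies, for example, to lognormal $V$.

**Proposition 4.3** (Necessity of an exponential moment). *Suppose that $c<\infty$ and $\mathbb Ee^{\theta V}=\infty$ for every $\theta>0$. Then, for every $t>0$,*
$$\limsup_{n\to\infty}\frac1m\ln\mathbb P[C_n\ge c+t]=0.$$

*Proof.* Choose $k$ with $\frac12\ln k-\ln2\ge c+t$. Suppose that $V_{x,x}\ge2m\ge\sum_{y\ne x}V_{x,y}$ for every $x\le k$. Then $W_{x,x}\ge\frac12$ for these inputs, and Fano's inequality gives $C_n\ge c+t$. By independence and Markov's inequality, this event has probability at least $(\mathbb P[V\ge2m]/2)^k$.

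If the limit superior were negative, $\mathbb P[V\ge2m]$ would decay exponentially along $m=\lceil\gamma n\rceil$. This sequence has bounded gaps, so $V$ would have an exponential moment. ∎

### A. Proof of the lower bounds in Theorem 4.2

We construct laws under which the deviations are typical. Fix $\delta>0$. By truncating, centring and rescaling $\psi$, we find a bounded function $g$ with
$$\mathbb Eg(V)=0,\qquad\mathbb E[g(V)\psi(V)]=1,\qquad\mathbb Eg(V)^2\le(1+\delta)/\sigma^2.$$
For small $|u|$, call a row *$u$-tilted* if its unnormalized entries are i.i.d. with density $1+ug$ relative to the law of $V$. By (4), the relative entropy per tilted entry is
$$\mathbb E\varphi(1+ug(V))\le(1+\delta)\frac{u^2}{2\sigma^2}+O(|u|^3).\tag{12}$$
By (6) and Lemma A.1, a tilted row satisfies $d_x=c_u+O_\prec(n^{-1/2})$ for a constant $c_u=c+u+O(u^2)$. By the law of large numbers, $\langle\xi_x^2\rangle$ and $\langle|\xi_x|^3\rangle$ converge in probability to limits $v+O(|u|)$ and $O(1)$, respectively.

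Write $\tilde{\mathbb P}$ for the law of the array after tilting. For any event $\mathcal E$, the data processing inequality gives
$$-\ln\mathbb P[\mathcal E]\le\frac{D(\tilde{\mathbb P}\|\mathbb P)+\ln2}{\tilde{\mathbb P}[\mathcal E]}.\tag{13}$$

For (10), tilt only the first row, with $u=\sqrt{2(1+\delta)vt}$. Use the input with $p_1=u/v$ and equal masses on the other rows. The argument for (8) gives $\|\sum_{x\ge2}p_x\xi_x\|_\infty\prec n^{-1/2}$. By (4) and (5), up to a term tending to zero in probability,
$$I(p,W)\ge c+\frac uv\,u-\frac v2\Big(\frac uv\Big)^2-O(u^3)=c+(1+\delta)t-O(t^{3/2}).$$
Thus $\tilde{\mathbb P}[C_n\ge c+t]\to1$ for small $t$. By (12),
$$D(\tilde{\mathbb P}\|\mathbb P)\le m\big((1+\delta)^2vt/\sigma^2+O(t^{3/2})\big).$$

For (11), tilt every row with $u=-(1+\delta)t$. Then $C_n\le\max_xd_x\to c_u$ in probability, and $c_u<c-t$ for small $t$. This time
$$D(\tilde{\mathbb P}\|\mathbb P)\le nm\big((1+\delta)^3t^2/(2\sigma^2)+O(t^3)\big).$$

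Both lower bounds follow from (13) on choosing $\delta$ and then $t_0$ small. ∎

## 5. Conclusion and Discussion

For nondegenerate entries with all moments finite, the capacity approaches its limit from above, at a distance of order $\sqrt{\ln n/n}$. Its fluctuations are Gaussian and of the much smaller order $(n\ln n)^{-3/4}$. For this class of distributions, this answers the question in [1] about the variance. With an exponential moment, one atypical row is enough to attain the upper tail exponent to leading order, whereas the lower tail has the speed of a deviation of the entire matrix.

We have not determined the weakest moment condition for Theorem 2.2, the limit law when $\sigma=0$, or the deviation exponents for $t$ that is not small.

## Appendix A: Four technical lemmas

In the first two lemmas, $X_1,\dots,X_m$ are independent and centred with finite $r$th moments, $r\ge2$, and $K_r$ depends only on $r$.

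**Lemma A.1** (Rosenthal [8]).
$$\mathbb E\Big|\sum_iX_i\Big|^r\le K_r\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{r/2}+\sum_i\mathbb E|X_i|^r\Big].$$

**Lemma A.2** (Sakhanenko [4]). *The vector $(X_i)$ can be coupled with independent centred Gaussians $Y_i$, with $\mathbb EY_i^2=\mathbb EX_i^2$, so that*
$$\mathbb E\Big|\sum_i(X_i-Y_i)\Big|^r\le K_r\sum_i\mathbb E|X_i|^r.$$

**Lemma A.3** (Symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12]). *Let $X_1,\dots,X_m$ be i.i.d. vectors in $\mathbb R^n$ with finite $r$th moments, $r\ge1$. Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs, independent of these vectors. Then*
$$\mathbb E\sup_{\|h\|_1\le1}\Big|\sum_y\big(|h^\top X_y|-\mathbb E|h^\top X_y|\big)\Big|^r\le4^r\,\mathbb E\Big\|\sum_y\epsilon_yX_y\Big\|_\infty^r.$$

**Lemma A.4** (Random permutations, after Maurey [5]). *Let $F$ be a function of independent uniform permutations $\pi_1,\dots,\pi_n$ of $[m]$. Suppose that swapping two values of $\pi_x$ changes $F$ by at most $\beta_x$. Then, for $u>0$,*
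$$\mathbb P[|F-\mathbb EF|\ge u]\le2\exp\Big(-\frac{u^2}{2m\sum_x\beta_x^2}\Big).$$

*Proof.* Reveal the $nm$ values one at a time. The completions corresponding to two choices of the next value of $\pi_x$ are matched bijectively by a swap. The corresponding increment of the Doob martingale is therefore at most $\beta_x$ in absolute value, and Azuma's inequality applies. ∎

## Appendix B: Proof of the upper bounds in Theorem 4.2

For (10), we reduce the capacity to $e^{o(m)}$ candidate inputs and bound each by a sum over independent columns. The first lemma uses the soft-covering calculation of channel resolvability [7].

**Lemma B.1.** *Let $J=\lceil m/\ln^2m\rceil$. There is a sequence $\epsilon_m\to0$ such that every DMC $W$ with $m$ outputs has an input distribution $\tilde p$ whose masses are multiples of $1/J$ and which satisfies*
$$I(\tilde p,W)\ge(1-\epsilon_m)C(W)-\epsilon_m.$$

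*Proof.* Let $p$ achieve $C=C(W)$, let $q=pW$, and let $\tilde p$ be the empirical distribution of $J$ independent samples $X_1,\dots,X_J$ from $p$. By (3), $\mathbb EI(\tilde p,W)=C-\mathbb ED(\tilde pW\|q)$.

Let $L=W_{X,Y}/q_Y$, where $(X,Y)$ has law $p_xW_{x,y}$. By symmetry and Jensen's inequality over $X_2,\dots,X_J$,
$$\mathbb ED(\tilde pW\|q)=\mathbb E\sum_yW_{X_1,y}\ln\Big(\frac1J\sum_j\frac{W_{X_j,y}}{q_y}\Big)\le\mathbb E\ln(1+L/J).$$
Since $W_{x,y}\le1$, we have $\mathbb EL\le m$. Since $\mathbb E\ln L=C$ and $\mathbb E[1/L]\le1$, we have $\mathbb E(\ln L)_+\le C+1$. Hence $\mathbb P[L>\sqrt J]\le2(C+1)/\ln J$. Now take expectations in
$$\ln(1+L/J)\le J^{-1/2}+\mathbf 1\{L>\sqrt J\}\ln(1+\ln^3m)+\frac{L}{J\ln^3m}.$$
The result is at most $\epsilon_m(C+1)$ with $\epsilon_m=O(\ln\ln m/\ln m)$. Some realization of $\tilde p$ therefore has the required property. ∎

For a deterministic $w\in\Delta_n$, define
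$$A_y=\sum_xw_xV_{x,y},\qquad Z_y=\sum_xw_xV_{x,y}\ln\frac{V_{x,y}}{A_y}-cA_y=\sum_xw_x\psi(V_{x,y})-\varphi(A_y).$$
The variables $Z_1,\dots,Z_m$ are i.i.d.

**Lemma B.2.** *Under Assumption 4.1, for each $\lambda\in(0,v/\sigma^2)$ there is $k>0$ such that, for all $n$, $w\in\Delta_n$ and $u\ge0$,*
$$\mathbb P[\langle Z\rangle\ge u]\le e^{-m\min\{\lambda u,\,k\}}.$$

*Proof.* Fix a column and suppress its index, so that $V_x$ now denotes a single entry. Discard the indices with $w_x=0$, and put $\omega=\|w\|_2$. All constants below are independent of $n$ and $w$.

We first bound an exponential moment. Let $U_x=w_xV_x\ln\big((1+V_x)\wedge w_x^{-1}\big)\ge0$. If $A\ge1$, then $V_x/A\le V_x\wedge w_x^{-1}$. If $A<1$, then $V_x\le w_x^{-1}$ and $-A\ln A\le1$. In both cases $Z_+\le1+\sum_xU_x$.

Suppose that $\Lambda>0$ satisfies $\Lambda w_x\ln(1/w_x)\le\theta/2$ for all $x$. With $K=\mathbb E[V\ln(1+V)e^{\theta V/2}]$, we have
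$$\mathbb Ee^{\Lambda U_x}\le1+\Lambda\mathbb E[U_xe^{\Lambda U_x}]\le1+\Lambda Kw_x.$$
By independence,
$$\mathbb Ee^{\Lambda Z_+}\le e^{\Lambda(1+K)}.\tag{14}$$
The choice $\Lambda=\theta$ is always allowed. The choice $\Lambda=2\lambda$ is allowed when $\omega$ is small, because $w_x\le\omega$.

By Lemma A.1, both $\sum_xw_x\psi(V_x)$ and $A-1$ are $O(\omega)$ in every $L^r$. Together with (4), this gives
$$\mathbb EZ=-\frac v2\omega^2+O(\omega^3),\qquad\mathbb EZ^2=\sigma^2\omega^2+O(\omega^3),\qquad\|Z\|_{L^6}=O(\omega).$$
Use $e^z\le1+z+z^2/2+|z|^3e^{z_+}$, the Cauchy–Schwarz inequality, and (14) with $\Lambda=2\lambda$. For a sufficiently small $\omega_0>0$ and all $\omega\le\omega_0$, we obtain
$$\mathbb Ee^{\lambda Z}\le1-\frac\lambda2(v-\lambda\sigma^2)\omega^2+O(\omega^3)\le1.$$
For these $w$, the Chernoff bound gives $e^{-m\lambda u}$.

If $\omega>\omega_0$, then Pinsker's inequality (recall that $\mathbb EA=1$) and (9) give
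$$\mathbb EZ=-\mathbb E\varphi(A)\le-\tfrac12(\mathbb E|A-1|)^2\le-\tfrac12\kappa^2\omega_0^2.$$
Use $e^z\le1+z+z^2e^{z_+}$ and (14) with $\Lambda=\theta$. For $0<\mu\le\theta/2$ this gives $\mathbb Ee^{\mu Z}\le1-\mu\kappa^2\omega_0^2/2+O(\mu^2)$. A small fixed $\mu$ makes the right-hand side at most $e^{-k}$ for some $k>0$, and the Chernoff bound gives $e^{-mk}$. ∎

*Proof of the upper bound in (10).* Fix $\delta\in(0,\frac12)$ and $\lambda\in(0,v/\sigma^2)$. By the Chernoff bound, the event $\max_x|\bar V_x-1|\le\delta$ fails with probability at most $2ne^{-k_\delta m}$, for some $k_\delta>0$. Suppose that this event holds and that $C_n\ge c+t$.

Take $\tilde p$ from Lemma B.1 and put $j_x=\lceil m/\bar V_x\rceil\in[2m]$. Define probability vectors by $w_x\propto\tilde p_xj_x$ and $p_x\propto w_x\bar V_x$. The vector $w$ is determined by $J$ pairs in $[n]\times[2m]$. It therefore lies in a deterministic family of at most $(2nm)^J=e^{o(m)}$ vectors.

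Since $m\le j_x\bar V_x\le m+2$, we have $p\ge\frac m{m+2}\tilde p$ entrywise. Mutual information is concave and nonnegative in the input, so for large $n$,
$$I(p,W)\ge\frac m{m+2}I(\tilde p,W)\ge c+(1-\delta)t.$$
The joint law of input and output is $w_xV_{x,y}/(m\langle A\rangle)$. Consequently,
$$I(p,W)+D(p\|w)=\sum_{x,y}\frac{w_xV_{x,y}}{m\langle A\rangle}\ln\frac{V_{x,y}}{A_y}=c+\frac{\langle Z\rangle}{\langle A\rangle}.$$
As $\langle A\rangle\ge1-\delta$, it follows that $\langle Z\rangle\ge(1-\delta)^2t$. Lemma B.2 and a union bound over $w$ give
$$\mathbb P[C_n\ge c+t]\le2ne^{-k_\delta m}+\exp\big(o(m)-m\min\{\lambda(1-\delta)^2t,\,k\}\big).$$
Neither $k$ nor $k_\delta$ depends on $t$. The claim follows on choosing $\lambda$ close to $v/\sigma^2$, then $\delta$ small, and then $t_0$ small. ∎

For (11) we use the dual form of (1). For $f>0$, put
$$T(u,f)=f\varphi(u/f)-cu=\psi(u)-u\ln f+f-1.$$

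**Lemma B.3.** *Under Assumption 4.1, for each $\delta>0$ there is $\lambda_0>0$ such that, for all $f>0$ and $0\le\lambda\le\lambda_0$,*
$$\mathbb Ee^{-\lambda T(V,f)}\le e^{(1+\delta)\sigma^2\lambda^2/2}.$$

*Proof.* Write $T=T(V,f)$. Then $T\ge-cV$ and $\mathbb ET=f-1-\ln f\ge0$. For any random variable $T'$ with $-cV\le T'\le T$, Taylor's formula gives
$$\mathbb Ee^{-\lambda T}\le1-\lambda\mathbb ET'+\frac{\lambda^2}2\mathbb E\big[(T')^2e^{\lambda cV}\big].\tag{15}$$
By dominated convergence, $\mathbb E[T^2e^{\lambda cV}]\to\sigma^2$ as $(f,\lambda)\to(1,0)$. Taking $T'=T$ therefore proves the claim for $|f-1|\le f_0$, with some $f_0>0$.

For the remaining $f$, we claim that there are $\Gamma,k>0$ such that $\mathbb E[T\wedge\Gamma]\ge k$ whenever $|f-1|>f_0$. Otherwise there would be $\Gamma_j\to\infty$ and $f_j\to f_*\in[0,\infty]\setminus\{1\}$ with
$$\limsup_j\mathbb E[T(V,f_j)\wedge\Gamma_j]\le0.$$
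But Fatou's lemma bounds the limit inferior from below by $f_*-1-\ln f_*>0$. At the two endpoints this bound is $+\infty$, because $T(u,f_j)\to\infty$ for every $u>0$. This proves the claim.

With $T'=T\wedge\Gamma$ we have $|T'|\le\Gamma+cV$. The right-hand side of (15) is then at most $1-k\lambda+O(\lambda^2)$, uniformly in these $f$, and this is at most $1$ for small $\lambda$. ∎

*Proof of the upper bound in (11).* If $C_n\le c-t$, then by (1) some $q$ satisfies $D(W_x\|q)\le c-t$ for all $x$. Replace $q$ by the positive probability vector proportional to $(\lfloor m^2q_y\rfloor+1)_y$. This increases each divergence by at most $1/m$, and there are at most $(m^2+1)^m=e^{o(nm)}$ such vectors. By independence of the rows,
$$\mathbb P[C_n\le c-t]\le e^{o(nm)}\sup_{q>0}\mathbb P\big[D(W_1\|q)\le c-t+1/m\big]^n.\tag{16}$$

Fix a positive $q\in\Delta_m$ and $\delta\in(0,\frac13)$. When $\bar V_1>0$, the calculation behind (6) gives
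$$\frac1m\sum_yT(V_{1,y},mq_y)=\bar V_1\big(D(W_1\|q)-c\big)+\varphi(\bar V_1).$$
Suppose that the event on the right of (16) holds and that $|\bar V_1-1|\le t^{2/3}$. For small $t$ and large $m$, the last expression is then at most
$$-(1-t^{2/3})(t-1/m)+t^{4/3}\le-(1-\delta)t.$$
By Lemma B.3 with $\lambda=t/\sigma^2$, this has probability at most $\exp(-(1-3\delta)mt^2/(2\sigma^2))$, uniformly in $q$.

The exponential moment of $V$ gives $\mathbb P[|\bar V_1-1|>t^{2/3}]\le2e^{-k'mt^{4/3}}$ for $t\le1$ and some $k'>0$. For small $t$ this is negligible in comparison. Substituting into (16) and taking $\delta$ small completes the proof. ∎

## References

[1] T. Sutter, D. Sutter and J. Lygeros, Capacity of random channels with large alphabets, *Adv. Math. Commun.* **11** (2017), 813–835; arXiv:1503.04108.

[2] A. S. Ambrosimov and A. N. Timashev, The law of large numbers for capacity of memoryless channels with a random matrix of transition probabilities, *Probl. Inf. Transm.* **31** (1995), 216–224.

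[3] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, A new approach for capacity analysis of large dimensional multi-antenna channels, arXiv:cs/0612076.

[4] A. I. Sakhanenko, Estimates in the invariance principle, *Trudy Inst. Mat. (Novosibirsk)* **5** (1985), 27–44.

[5] B. Maurey, Construction de suites symétriques, *C. R. Acad. Sci. Paris Sér. A* **288** (1979), 679–681.

[6] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statist. Sci.* **27** (2012), 538–557.

[7] M. Hayashi, General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel, *IEEE Trans. Inf. Theory* **52** (2006), 1562–1575.

[8] H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* **8** (1970), 273–303.

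[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
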